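# Dynamic Screening with Noisy Observations: Provably Accelerating OMP, LARS and First-Order Algorithms for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening tests accelerate sparse regression by discarding atoms without changing the result. Their known guarantees depend on margins or on the structure of the dictionary. We show that noise in the observation is enough to make dynamic screening provably efficient for every $N\times K$ dictionary. Suppose that the observation contains white Gaussian noise of relative level $\sigma$. A randomized test then reproduces exactly, with high probability, $T$ iterations of Matching Pursuit or Orthogonal Matching Pursuit, or $T$ segments of the Lasso path, in $(TK)^{o(1)}(NK/\sigma^2+T^2K)$ operations instead of $O(TNK)$. At a fixed signal-to-noise ratio, this is almost linear in the size of the dictionary for $T\le\sqrt N$. Related bounds hold for ISTA and FISTA. The proof rests on a new anti-concentration theorem: a subspace spanned by few atoms accounts for all the near-ties met during a run. A reduction from triangle detection shows the obstacle to removing the noise.

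## I. Introduction

We study the cost of computing a sparse representation of an observation $y\in\mathbb R^N$ in a dictionary $D=[d_1,\dots,d_K]$, with $N\le K$. Matching Pursuit (MP) [2] and Orthogonal Matching Pursuit (OMP) [3] repeatedly select the atom most correlated with the residual. ISTA [4] and FISTA [5] solve the Lasso,

$$\min_x\ F(x)\triangleq\tfrac12\|Dx-y\|^2+\lambda\|x\|_1,\tag{1}$$

and LARS [6] follows its solution as $\lambda$ decreases. All these algorithms multiply a residual by $D^\top$ at every iteration. When $D$ has no fast transform, $T$ iterations cost $O(TNK)$, although few entries of each product affect the outcome.

#### Screening tests

Safe tests [7] identify atoms that are inactive in (1). Bonnefoy, Emiya, Ralaivola and Gribonval [1] made them dynamic by placing them inside the iterations. They observed large speed-ups, and asked whether the principle extends to LARS and to OMP, where convex duality is unavailable.

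Later tests use the duality gap [8] or a fast approximation of the dictionary [10]. Their identification time is bounded in terms of the smallest margin of an inactive atom [9], which can be arbitrarily small. Updates can also be skipped temporarily without changing the iterates [11]. Greedy selection has been accelerated by sampling rows, with a budget that depends on the gaps between correlations [12], and by accepting an approximate maximizer [13], [14].

To our knowledge, none of these methods guarantees a polynomial speed-up for exact OMP on all dictionaries. Batch-OMP [15] achieves $O(NK+T^2K)$, but it needs the $K\times K$ Gram matrix in advance.

#### Dynamic screening of queries

We screen individual comparisons, and do not remove atoms permanently. No optimality condition is then needed, so one definition covers both convex and greedy algorithms.

**Definition 1 (Threshold algorithm).** A threshold algorithm knows $D$ but learns about $y$ only through *queries* $(i,v,\tau)\in\{1,\dots,K\}\times\mathbb R^N\times\mathbb R$. The *dual point* of a query is $\theta=y-v$, and its *margin* is

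$$\delta=\tau-|d_i^\top\theta|.$$

If $\delta<0$, the query is a *hit* and the algorithm receives $d_i^\top y$. Otherwise it is a *miss*, and the algorithm learns nothing more. The algorithm has *size* $(T,s)$ if it gets at most $s$ hits and its queries come in at most $T$ rounds, each made of at most $K$ queries with a common dual point.

Our aim is to recognize the misses at a cost far below $N$. We assume nothing about $D$. In contrast with the smoothed analysis of [16], the dictionary is not perturbed. The observation is

$$y=y_0+\nu g,\qquad g\sim\mathcal N(0,I_N),\qquad \nu=\sigma/\sqrt N,\tag{2}$$

where $\sigma\in(0,1]$ is known and $y_0$ is any vector with $\|y_0\|\le1$, possibly depending on $D$.

#### Illustration

Suppose that all atoms lie within a tiny distance $\gamma$ of each other. Their correlations are nearly tied, and a test whose uncertainty is much larger than $\gamma$ cannot separate them. Now compute one correlation exactly and estimate only the differences. The estimation errors shrink by the factor $\gamma$, which is also the scale at which the noise separates the atoms.

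Our test generalizes this observation. It keeps a working set, and its uncertainty about an atom is proportional to the distance from that atom to the span of the set. The difficulty is to show that the set stays small. Clusters may be nested at many scales and along many subspaces, and the choices of the algorithm depend on the same noise that must break the ties.

#### Contributions

We prove that $T$ exact iterations of OMP, MP or LARS can be computed with high probability in

$$(TK)^{o(1)}\left(NK/\sigma^2+T^2K\right)\tag{3}$$

operations, preprocessing included. For fixed $\sigma$, this matches Batch-OMP up to a subpolynomial factor, without the Gram matrix.

Section II gives the general algorithm, its instances and its complexity. The main step is Theorem 4, which bounds the number of independent near-ties in any threshold algorithm. Section III examines the role of the noise, and Section IV discusses the limits of the results. Apart from the safety argument, the proofs are in the Appendix.

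## II. Dynamic Screening for Arbitrary Dictionaries

*Notation and definitions.* We write $\|\cdot\|$ for the Euclidean norm. For a set $A$ of atoms, $\rho_i(A)$ is the distance from $d_i$ to $\operatorname{span}A$. We set $n=TK$, which bounds the number of queries, and assume that $n$ is large and $1\le s\le n$. Costs refer to exact real arithmetic, with square roots and uniform or Gaussian samples at unit cost. The *variation* of the successive dual points $\theta_0,\theta_1,\dots$ is

$$V\triangleq\max_{t_0<\dots<t_k}\ \sum_{j=1}^k\|\theta_{t_j}-\theta_{t_{j-1}}\|^2 .$$

### A. General algorithm

The test has three ingredients, governed by parameters $\eta$, $m$ and $R$ that are fixed in Section II-C.

*Sampled dual points.* We replace each dual point by a random vector whose correlations are cheap to maintain. This combines $\ell_2$ sampling [18] with a dyadic scheme of the kind used in [17], [19], [20].

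**Lemma 1.** *Let $\theta_0,\dots,\theta_{T-1}$ be a fixed sequence with variation $V$, revealed one term at a time. One can produce random vectors $\tilde\theta_t$ and the products $D^\top\tilde\theta_t$ in $O(NK+TK+KV\eta^{-2}\log^2n)$ operations in total, so that for every $t$ and every fixed vector $f$,*

$$\mathbb P\left(|f^\top(\tilde\theta_t-\theta_t)|>\eta\|f\|\right)\le1/8 .$$

We run $M=\Theta(\log n)$ independent copies, denoted $\tilde\theta^1,\dots,\tilde\theta^M$.

*Sketched projections.* By [22], there is a random matrix $\Pi$ with $O(m\log n)$ rows and $O(\log n)$ nonzero entries per column with the following property. For any fixed subspace of dimension at most $m+1$, with probability at least $1-n^{-2}$, all vectors $x$ of the subspace satisfy

$$\tfrac12\|x\|\le\|\Pi x\|\le\tfrac32\|x\|.\tag{4}$$

Let the columns of $Q$ be an orthonormal basis of the span of the working set $W$. As in sketched least squares [21], we split each atom into

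$$\hat d_i=Q(\Pi Q)^+\Pi d_i\in\operatorname{span}W\qquad\text{and}\qquad f_i=d_i-\hat d_i .$$

Only inner products with these two vectors are needed.

*Random safety factors.* Each query receives an independent factor $\xi\ge1$ with $\mathbb P(\xi>x)=x^{-R}$ for $x\ge1$. The reciprocal of the maximum of $R$ uniform samples has this law. Random thresholds also appear in the sparse vector technique [17], whose query model resembles Definition 1.

> **Algorithm 1: Dynamic screening of a threshold algorithm**
>
> 1. Set $W\gets\emptyset$. Draw $\Pi$ and $h_1,\dots,h_M\sim\mathcal N(0,I_N)$. Compute $\Pi D$ and all $D^\top h_l$.
> 2. At the start of each round, update $\tilde\theta^1,\dots,\tilde\theta^M$. Apply lines 3–5 to each query $(i,v,\tau)$ of the round.
> 3. Draw $\xi$. Set $z\gets\hat d_i^\top\theta+\operatorname{median}_l f_i^\top\tilde\theta^l$ and $r\gets2\big(\frac1M\sum_l(f_i^\top h_l)^2\big)^{1/2}$.
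> 4. *Screening.* If $|z|+2\eta\xi r\le\tau$, answer "miss" and skip line 5.
> 5. *Exact evaluation.* Compute $\delta$ and $\rho_i(W)$, and answer the query. If $\rho_i(W)>0$ and $\delta<\eta\xi\rho_i(W)$, insert $d_i$ into $W$.

The safety of the test does not rely on the noise.

**Theorem 2.** *For every $D$ and $y$, Algorithm 1 answers all queries correctly with probability at least $1-1/n$.*

*Proof.* Call *reference run* the run that applies line 5 to every query. Its answers are correct. It depends only on $y$, the factors $\xi$ and any random choices of the threshold algorithm. Condition on these and on $\Pi$, which fixes its dual points and its vectors $f_i$.

Apply Lemma 1 with a Chernoff bound for the median, and a $\chi^2$ bound for $r$. With probability at least $1-1/n$, every query of the reference run satisfies

$$|z-d_i^\top\theta|\le\eta\|f_i\|,\qquad\|f_i\|\le r\le3\|f_i\|.\tag{5}$$

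Since $\|f_i\|\ge\rho_i(W)$ and $\xi\ge1$, a query screened at line 4 has $\delta\ge2\eta\xi r-\eta r\ge\eta\xi\rho_i(W)$. Line 5 would also have answered "miss" and left $W$ unchanged. By induction, the two runs coincide. ∎

### B. Instances

An atom is *known* once it has been hit. Its correlations can then be computed directly, so only unknown atoms are queried. All algorithms start from $x=0$.

*1) MP and OMP.* The dual point is the residual. Set $\tau$ to the largest absolute correlation of a known atom, or to zero if there is none. Scan the unknown atoms in a fresh random order, and update $\tau$ after each hit. At the end of the scan, the best known atom is an exact maximizer.

*2) ISTA and FISTA.* We use a constant step $1/\Lambda$, where $\Lambda$ is at least the squared spectral norm of $D$. The dual point is the residual at the point where the gradient is evaluated, and $\tau=\lambda$. An atom is hit exactly when its coefficient first becomes nonzero.

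*3) LARS.* We make the usual assumption that the path is unique and that one atom enters or leaves at each breakpoint. A scan as in MP finds the first atom. Along each segment, the residual $\theta(\lambda)$ is affine in $\lambda$.

From the current point, choose a trial value $\hat\lambda$ by decreasing $\lambda$ until a known atom enters or leaves, the path ends, or the residual has moved by $T^{-1/2}$. Scan the unknown atoms in random order with dual point $\theta(\hat\lambda)$ and threshold $\hat\lambda$. After a hit, raise $\hat\lambda$ to the value at which that atom enters. Earlier misses remain valid because $|d_i^\top\theta(\lambda)|-\lambda$ is convex. At the end of the scan, advance to $\hat\lambda$.

**Lemma 3.** *Under (2), with probability $1-O(1/n)$, the first $T$ iterations (segments, for LARS) satisfy the following upper bounds.*

| Algorithm | Rounds | Hits | Variation $V$ |
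|---|---|---|---|
| OMP | $T$ | $O(T\log n)$ | $\lVert y\rVert^2$ |
| MP | $T$ | $O(T\log n)$ | $4\lVert y\rVert^2$ |
| LARS | $O(T\log^2n)$ | $O(T\log^2n)$ | $O(\log^2n)$ |
| ISTA | $T$ | number of atoms ever used | $3\lVert y\rVert^2$ |
| FISTA | $T$ | number of atoms ever used | $25\sqrt T\,\lVert y\rVert^2$ |

### C. Computational complexity

The cost of Algorithm 1 depends on the size of $W$. The misses inserted into $W$ form a sequence of the following kind.

**Definition 2 (Chain).** An *$\varepsilon$-chain* is a chronological sequence of misses, each of which satisfies $\delta<\varepsilon\nu\rho_i(A)$. Here $A$ consists of the atoms of all earlier hits and of all earlier members of the chain.

For an integer $1\le R\le\ln n$, define

$$L=\lceil21\ln n\rceil,\qquad\beta=\mathrm eL\,n^{14/R},\qquad\varepsilon=1/(4\beta).\tag{6}$$

**Theorem 4 (Few near-ties).** *Consider any dictionary and any threshold algorithm of size $(T,s)$. Under (2), with probability at least $1-2/n$, every $\varepsilon$-chain has length at most $s(1+L)^{R+1}$.*

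A union bound gives such a statement for polynomially small $\varepsilon$. That is of no use here, because the cost of sampling grows as $\varepsilon^{-2}$. Nazarov's inequality [23] controls a single near-tie with the boundary of a fixed polytope. Theorem 4 controls many near-ties at once, for adaptive queries, with $\varepsilon=n^{-o(1)}$.

We now choose

$$R=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad\eta=\varepsilon\nu\,n^{-2/R},\qquad m=\min\{N,\ s+s(1+L)^{R+1}\}.$$

Below, $n^{o(1)}$ stands for $\exp(O(\sqrt{\ln n\,\ln\ln n}))$.

**Theorem 5.** *Consider any dictionary and any threshold algorithm of size $(T,s)$. Under (2), with probability $1-O(1/n)$, Algorithm 1 answers all queries correctly, makes at most $s\,n^{o(1)}$ exact evaluations, and uses at most*

$$n^{o(1)}\left(NK\,(1+V/\sigma^2)+(T+s)\,sK\right)$$

*operations.*

**Corollary 6.** *For every dictionary, under (2), the following are computed exactly with probability $1-O(1/n)$:*

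1. *$T$ iterations of OMP or MP, or $T$ segments of LARS, within the bound (3).*
2. *$T$ iterations of ISTA, stopped if more than $s$ atoms are used, in $n^{o(1)}(NK/\sigma^2+(T+s)sK)$ operations.*
3. *The same for FISTA, in $n^{o(1)}(\sqrt T\,NK/\sigma^2+(T+s)sK)$ operations.*

Exact ties in MP and OMP are broken by the order in which atoms become known. Since the iterates are those of the original algorithms, their convergence rates and recovery guarantees carry over.

## III. The Role of the Noise

For a worst-case observation, exact greedy selection encodes triangle detection.

**Theorem 7.** *Let $K>20$ and $T\le K$. Whether a graph with $K$ vertices contains a triangle can be decided from $\lceil K/T\rceil$ runs of $T$ iterations of OMP, or of MP. Each instance has $O(K)$ rows and columns, has atoms of norm between $1$ and $2$, and is built in $O(K^2)$ operations. The answer is unchanged if the observations are perturbed by a relative amount of at most $K^{-10}$.*

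Take $T=\lceil\sqrt K\rceil$. An algorithm achieving (3) without noise, or with $\sigma^{-2}$ replaced by $\sigma^{-o(1)}$, would detect triangles in $K^{5/2+o(1)}$ operations. To our knowledge, every truly subcubic algorithm for that problem relies on fast matrix multiplication; see [24], [25]. This is a conditional barrier, and it concerns methods that, like ours, do not use fast matrix multiplication.

## IV. Discussion

Dynamic screening extends to OMP and LARS, as asked in [1]. On noisy data it gives a polynomial speed-up without any condition of coherence, restricted isometry or margin. For fixed $\sigma$, the gain for $T$ iterations of OMP is $\min\{T,N/T\}$, up to a factor $n^{o(1)}$.

The result is asymptotic. The subpolynomial factor given by our proof is large, and we make no claim about running times at practical sizes or about floating-point stability. The test is also safe with high probability, whereas classical tests are always safe.

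Several questions remain. We do not know whether Theorem 4 holds with polylogarithmic factors, or whether the term $T^2K$ is necessary on noisy data. The Group-Lasso would require a version of Theorem 4 for quadratic constraints. Classification losses would require another argument, since their dual points do not have the form in Definition 1.

## Appendix

### A. Sampled dual points

*Proof of Lemma 1.* Set $\tilde\theta_0=\theta_0$ and $\ell=1+\lfloor\log_2T\rfloor$. For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$, and let $\Delta_t=\theta_t-\theta_{\pi(t)}$.

Draw $m_t=\lceil8\ell\|\Delta_t\|^2/\eta^2\rceil$ independent coordinates, choosing $j$ with probability $\Delta_t(j)^2/\|\Delta_t\|^2$. Let $\tilde\Delta_t$ be the average of the vectors $\|\Delta_t\|^2\,\mathbf e_j/\Delta_t(j)$, or zero if $\Delta_t=0$. Set $\tilde\theta_t=\tilde\theta_{\pi(t)}+\tilde\Delta_t$.

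The variable $f^\top\tilde\Delta_t$ has mean $f^\top\Delta_t$ and variance at most $\eta^2\|f\|^2/(8\ell)$. The error at time $t$ is a sum of at most $\ell$ such independent errors, so Chebyshev's inequality gives the probability bound.

Updating $D^\top\tilde\theta_t$ costs $O(K(1+m_t))$. The intervals $(\pi(t),t]$ of a given length are disjoint, and there are at most $\ell$ lengths. Hence $\sum_t\|\Delta_t\|^2\le\ell V$ and $\sum_tm_t\le T+8\ell^2V/\eta^2$. ∎

### B. Hits and variation

*Proof of Lemma 3.* In MP, OMP and LARS, each hit is a record in a random ordering of at most $K$ numbers. The number $X$ of records satisfies $\mathbb E\,2^X\le\prod_{j\le K}(1+1/j)=K+1$. A scan therefore has more than $4\log_2n$ hits with probability $O(n^{-3})$. Also, $\|y\|^2=O(\log n)$ with probability $1-1/n$. We now bound the variations. Let $a<b$.

*OMP.* The residuals are projections of $y$ onto nested subspaces, so $\|\theta_a-\theta_b\|^2=\|\theta_a\|^2-\|\theta_b\|^2$. These terms telescope.

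*MP.* We adapt an argument of Jones [26]. Let $c_t=\|D^\top\theta_t\|_\infty$, and let $\alpha_t$ be the coefficient added at step $t$. Then $\|\theta_t\|^2-\|\theta_{t+1}\|^2=c_t|\alpha_t|$. Let $u$ minimize $c_t$ over $a\le t<b$, and set $E_1=\|\theta_a\|^2-\|\theta_u\|^2$ and $E_2=\|\theta_u\|^2-\|\theta_b\|^2$. The choice of $u$ gives $|\theta_u^\top(\theta_a-\theta_u)|\le E_1$ and $|\theta_u^\top(\theta_u-\theta_b)|\le E_2$. Hence $\|\theta_a-\theta_u\|^2\le3E_1$ and $\|\theta_u-\theta_b\|^2\le E_2$, so $\|\theta_a-\theta_b\|^2\le4(E_1+E_2)$.

*LARS.* Let $x,x'$ solve (1) at $\lambda>\lambda'$, with residuals $\theta,\theta'$. Optimality and the monotonicity of the $\ell_1$ norm along the path give

$$\theta'^\top(\theta-\theta')=\theta'^\top D(x'-x)\ge\lambda'(\|x'\|_1-\|x\|_1)\ge0 .$$

Thus $\|\theta-\theta'\|^2\le\|\theta\|^2-\|\theta'\|^2$. The path has variation at most $\|y\|^2$, and its first $T$ segments have total length at most $\sqrt T\|y\|$. There are therefore at most $1+T+T\|y\|$ scans, and $T'=O(T\log^2n)$ rounds and hits. Each dual point lies within $T^{-1/2}$ of the path point at which its scan starts. Hence $V\le2\|y\|^2+8T'/T$.

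*ISTA.* The step lengths $\gamma_t=\|x_{t+1}-x_t\|$ are nonincreasing, because the update is nonexpansive. They satisfy $F(x_t)-F(x_{t+1})\ge\Lambda\gamma_t^2/2$. The vector $(\Lambda I-D^\top D)(x_{b-1}-x_b)$ is a subgradient of $F$ at $x_b$, with norm at most $\Lambda\gamma_{b-1}$. Expanding the quadratic part of $F$ at $x_b$ gives

$$\tfrac12\|\theta_a-\theta_b\|^2\le F(x_a)-F(x_b)+\Lambda\gamma_{b-1}\sum_{a\le t<b}\gamma_t\le3\big(F(x_a)-F(x_b)\big).$$

Hence $V\le6F(0)=3\|y\|^2$.

*FISTA.* Write $w_t=x_t-x_{t-1}$, with $w_0=0$. The gradient is evaluated at $u_t=x_t+\omega_tw_t$, where $0\le\omega_t\le1$. The proximal gradient inequality [27, Theorem 10.16] states that, for every $x$,

$$F(x_{t+1})+\tfrac\Lambda2\|x_{t+1}-x\|^2\le F(x)+\tfrac\Lambda2\|u_t-x\|^2-\tfrac12\|D(u_t-x)\|^2 .$$

Taking $x=x_t$ shows that $F(x_t)+\frac\Lambda2\|w_t\|^2$ decreases by at least $\frac12\|Dw_t\|^2$ at each step. Hence $\sum_t\|Dw_t\|^2\le\|y\|^2$ and $\|y-Dx_t\|\le\|y\|$. For $\theta_t=y-Du_t$, it follows that $\|\theta_t\|\le2\|y\|$ and $\sum_t\|\theta_{t+1}-\theta_t\|^2\le9\|y\|^2$.

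In the definition of $V$, the intervals of length at most $\sqrt T$ contribute at most $9\sqrt T\|y\|^2$, by Cauchy–Schwarz. There are at most $\sqrt T$ other intervals, each contributing at most $16\|y\|^2$. ∎

### C. Near-ties

We first show that a Gibbs distribution driven by a Gaussian vector concentrates near the span of a few of its points. The proof bounds a Wills-type integral [28] by Maurey's sampling argument [29], and then uses the identity behind volume sampling [30].

**Lemma 8.** *Let $a_1,\dots,a_{n'}$ be unit vectors, let $c_1,\dots,c_{n'}$ be real numbers, and let $\beta>0$. For a standard Gaussian vector $g$, define probabilities $p_j(g)\propto\exp(c_j+\beta a_j^\top g)$. Let $k,L\ge1$ be integers. Except with probability at most $(1+k\beta)(\sqrt{\mathrm e}\,n')^k\mathrm e^{-kL}$, some set $J$ of at most $kL$ indices satisfies*

$$\sum_jp_j(g)\operatorname{dist}\big(a_j,\operatorname{span}\{a_l:l\in J\}\big)^2\le\mathrm eL/\beta .$$

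*Proof.* Let $\mu=\sum_jp_ja_j$, $\Sigma=\sum_jp_ja_ja_j^\top$ and $C=\Sigma-\mu\mu^\top$, all functions of $g$. The map $\Psi(g)=g+k\mu(g)$ is the gradient of the smooth, strongly convex function

$$\tfrac12\|g\|^2+\tfrac k\beta\ln\sum_j\exp(c_j+\beta a_j^\top g).$$

It is therefore a diffeomorphism, with Jacobian matrix $I+k\beta C$.

Let $z=\Psi(g)$, and draw $j_1,\dots,j_k$ independently from $p(g)$. Then $\mathbb E\|z-\sum_la_{j_l}\|^2\le\|g\|^2+k$, so some tuple satisfies this bound. Writing $\varphi$ for the Gaussian density, we obtain

$$\varphi(g)\le\mathrm e^{k/2}\sum_{j_1,\dots,j_k}\varphi\Big(\Psi(g)-\sum_la_{j_l}\Big).$$

Multiply by the Jacobian determinant and integrate over $g$. Each term of the sum integrates to one, so

$$\mathbb E\det(I+k\beta C)\le(\sqrt{\mathrm e}\,n')^k .$$

Since $\|\mu\|\le1$, we also have $\det(I+k\beta\Sigma)\le(1+k\beta)\det(I+k\beta C)$.

Suppose that no suitable $J$ exists, and put $u=kL$. Draw $u$ vectors independently from $p(g)$. The volume they span is the product of the distances from each vector to the span of its predecessors. Its mean square is therefore at least $(\mathrm eL/\beta)^u$. By the Cauchy–Binet formula, this mean square equals $u!$ times the $u$-th elementary symmetric function of the eigenvalues of $\Sigma$. Hence

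$$\det(I+k\beta\Sigma)\ge\frac{(k\beta)^u(\mathrm eL/\beta)^u}{u!}\ge\mathrm e^{kL}.$$

Markov's inequality concludes the proof. ∎

*Proof of Theorem 4.* By conditioning on its random choices, we may assume that the threshold algorithm is deterministic.

A *script* lists the positions and atoms of at most $s$ hits. There are at most $(nK+1)^s\le(2n^2)^s$ scripts. A script defines a virtual run, in which the algorithm receives $d_i^\top y$ at the listed positions and "miss" elsewhere. We stop this run if it becomes undefined. Each of its queries depends on $y$ only through the correlations with atoms listed earlier. For the true script, the virtual run is the true run.

**Step 1: polynomially small margins.** We claim that, with probability at least $1-1/n$, every $n^{-6}$-chain has fewer than $s$ members.

Fix a script, and the positions and atoms of $s$ chain members. Consider one member $(i,v,\tau)$ in the virtual run, with $A$ as in Definition 2. We may assume that $\rho=\rho_i(A)>0$, since otherwise $0\le\delta<n^{-6}\nu\rho$ is impossible.

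The projection of $y$ onto $\operatorname{span}A$ determines $v$, $\tau$ and the margins of the earlier members. Given this projection, $d_i^\top(y-v)$ is Gaussian with standard deviation $\nu\rho$. The event $0\le\delta<n^{-6}\nu\rho$ confines it to two intervals of length $n^{-6}\nu\rho$, and so has conditional probability at most $n^{-6}$.

All $s$ conditions therefore hold with probability at most $n^{-6s}$. The union bound gives $(2n^2)^s\,n^{2s}\,n^{-6s}\le1/n$, as claimed.

**Step 2: a subspace that explains the other margins.** Let $k_r=2s(1+L)^r$. We claim that the following holds with probability at least $1-1/n$. For every set $S$ of at most $2s$ atoms that contains all hit atoms, there is a set $A\supseteq S$ with $|A|\le k_R$ such that every miss satisfies

$$\delta\ge n^{-6}\nu\rho_i(S)\quad\Longrightarrow\quad\delta\ge\nu\rho_i(A)/\beta .\tag{7}$$

For $A\supseteq S$, define the potential

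$$Z(A)=\sum_{\substack{\text{misses }(i,v,\tau)\\ \rho_i(A)>0}}\ \sum_{\pm}\ \frac{\rho_i(A)^2}{\rho_i(S)^2}\,\exp\left(-\beta\,\frac{\tau\mp d_i^\top(y-v)}{\nu\rho_i(A)}\right).$$

Fix $0\le r<R$ and $k=k_r$. Fix also a script and sets $S\subseteq A$ containing its atoms, with $|S|\le2s$ and $|A|\le k$. Condition on the projection of $y$ onto $\operatorname{span}A$, which determines the whole virtual run.

Let $P$ be the projector onto the orthogonal complement of $\operatorname{span}A$. In the virtual run, $Z(A)$ has at most $2n$ terms. Each has the form $\exp(c_j+\beta a_j^\top Pg)$, where $c_j$ is fixed and $a_j=\pm Pd_i/\rho_i(A)$ is a unit vector. The vector $Pg$ is still standard Gaussian on that complement, so Lemma 8 applies. If there are no terms, we take $J=\emptyset$.

Since $k\ge2s$, there are at most $(2n)^{3k}$ choices of the script, $S$ and $A$. By (6), the conclusion of the lemma fails for at least one of them with probability at most

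$$(2n)^{3k}(1+k\beta)(2\sqrt{\mathrm e}\,n)^kn^{-21k}\le\left(16\sqrt{\mathrm e}\,(1+\beta)\,n^{-17}\right)^k\le n^{-2}.$$

With probability at least $1-1/n$, it therefore holds for all $r$ and all choices. In particular it holds for the true script, and for sets $S$ and $A$ chosen after seeing $y$.

Let $A'$ be $A$ together with the atoms indexed by $J$, so that $|A'|\le k_{r+1}$. The distance from $a_j$ to $\operatorname{span}\{a_l:l\in J\}$ equals $\rho_i(A')/\rho_i(A)$. In the true run, both numerators $\tau\mp d_i^\top(y-v)$ are nonnegative. Enlarging $A$ can thus only decrease the exponential factors, and

$$Z(A')\le(\mathrm eL/\beta)\,Z(A)=n^{-14/R}Z(A).$$

Start from $Z(S)\le2n$ and repeat this construction $R$ times. The resulting set $A$ has $|A|\le k_R$ and $Z(A)\le2n^{-13}$.

If a miss violated (7), we would have $\rho_i(A)>\beta\delta/\nu\ge n^{-6}\rho_i(S)$. One of its two terms would then exceed $n^{-12}/\mathrm e>2n^{-13}$, a contradiction. This proves the claim.

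**Step 3: comparing volumes.** Assume both claims, and take any $\varepsilon$-chain. Go through its members in order, and mark a member $q=(i,v,\tau)$ if

$$\delta_q<n^{-6}\nu\operatorname{dist}(d_i,H_q),$$

where $H_q$ is spanned by the atoms of earlier hits and earlier marked members. The marked members form an $n^{-6}$-chain, so there are fewer than $s$ of them. Let $S$ consist of the hit and marked atoms, and let $A$ be given by Step 2.

An unmarked member has $\operatorname{dist}(d_i,H_q)>0$ by the chain condition, and hence $\delta_q>0$. Let $b_q$ be the component of $\nu d_i/\delta_q$ orthogonal to $H_q$. These vectors have three properties.

- $\|b_q\|\le n^6$, because $q$ is unmarked.
- $\operatorname{dist}(b_q,\operatorname{span}A)\le\beta$. Indeed $H_q\subseteq\operatorname{span}S\subseteq\operatorname{span}A$, so (7) applies.
- The distance from $b_q$ to the span of the earlier $b_{q'}$ exceeds $1/\varepsilon=4\beta$. Indeed those vectors and $H_q$ all lie in the span that appears in Definition 2.

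Let $B$ be the matrix with these vectors as its $u\le n$ columns. Put $k=k_R$, and suppose that $u\ge2k$.

By the third property, the product of the $u$ singular values of $B$ exceeds $(4\beta)^u$. By the first, each singular value is at most $n^7$. By the second, the squares of all but the largest $k$ sum to at most $u\beta^2$. The arithmetic–geometric mean inequality bounds the product of those $u-k$ values by $(\sqrt2\beta)^u$. Hence

$$(4\beta)^u<n^{7k}(\sqrt2\beta)^u ,$$

which gives $u<7k\ln n$. This bound also holds when $u<2k$. The chain therefore has at most $s+7k_R\ln n\le s(1+L)^{R+1}$ members. ∎

### D. Operation count

*Proof of Theorem 5.* We analyze the reference run, which coincides with Algorithm 1 when (5) holds.

*Size of the working set.* With probability at least $1-1/n$, every factor satisfies $\xi\le n^{2/R}$, that is, $\eta\xi\le\varepsilon\nu$. A hit atom is either inserted into $W$ or already lies in its span. The inserted misses thus form an $\varepsilon$-chain. The atoms of $W$ are linearly independent, so Theorem 4 gives $|W|\le m$.

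*Quality of the projections.* The reference run is independent of $\Pi$. Except with probability $1/n$, (4) therefore holds on $\operatorname{span}(W\cup\{d_i\})$ at every query. Since $\hat d_i$ minimizes $\|\Pi(d_i-x)\|$ over $x\in\operatorname{span}W$, we get $\|f_i\|\le3\rho_i(W)$. By (5), $r\le9\rho_i(W)$.

*Exact evaluations.* If $\rho_i(W)=0$, then $r=0$ and $z$ is exact, so only hits reach line 5. If $\rho_i(W)>0$, a query that reaches line 5 satisfies

$$\delta<2\eta\xi r+\eta r\le27\,\eta\xi\rho_i(W).$$

Call a query of the reference run *borderline* if $\rho_i(W)>0$ and $\delta<27\eta\xi\rho_i(W)$. Given $y$ and the past, $\delta$ and $\rho_i(W)$ are fixed and $\xi$ is fresh. We have $\mathbb P(\xi>x)\ge27^{-R}\,\mathbb P(\xi>x/27)$ for all $x$. A borderline query therefore causes an insertion with conditional probability at least $27^{-R}$.

With probability $1-O(1/n)$, every stretch without an insertion contains $O(27^R\log n)$ borderline queries. There are thus $s+O(27^Rm\log n)$ exact evaluations. Each costs $O(Nm\log n)$, including the update of $Q$ and of a QR factorization of $\Pi Q$.

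*Screening.* For each of the $2M+1$ vectors $x\in\{\theta,\tilde\theta^l,h_l\}$, we store

$$w(x)=\big((\Pi Q)^+\big)^\top Q^\top x .$$

Then $\hat d_i^\top x=(\Pi d_i)^\top w(x)$. For $x=\tilde\theta^l$ and $x=h_l$, the number $d_i^\top x$ is already stored, so we also obtain $f_i^\top x$. A query therefore costs $O(m\log^2n)$. The vectors $w(x)$ are recomputed at most $T+m$ times, at a cost of $O(Nm\log^2n)$ each time.

Adding line 1 and the $M$ copies of Lemma 1, and using $N\le K$, the total is

$$(\log n)^{O(1)}\left(NK+KV/\eta^2+(T+s+27^Rm)\,mK\right).$$

Finally, $\eta^{-2}=O(L^2n^{32/R}N/\sigma^2)$. Our choice of $R$ makes each of $n^{32/R}$, $(1+L)^{R+1}$ and $27^R$ equal to $n^{o(1)}$. ∎

*Proof of Corollary 6.* Stop each algorithm if it exceeds the size given by Lemma 3, and apply Theorem 5 with $\|y\|^2=O(\log n)$. The remaining work involves only known atoms. It costs $O(Ns)$ per round when the factorizations in OMP and LARS are updated, which is within the stated bounds. ∎

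### E. Reduction from triangle detection

*Proof of Theorem 7.* It suffices to decide in one run whether one of $T$ given vertices, numbered $1,\dots,T$, belongs to a triangle. Let $\chi_j\in\{0,1\}^K$ be the adjacency vector of vertex $j$. Set

$$a_t=(\chi_t,\mathbf e_t)\ \ (t\le T),\qquad a_{T+1}=0,\qquad b_j=(\chi_j,K\chi_j)\ \ (j\le K).$$

Then $a_t^\top b_j\ge K+1$ if $t$ and $j$ are adjacent and have a common neighbor. Otherwise $a_t^\top b_j\le K$.

Let $w_t=T+1-t$, $\mu=K^{-5}$ and $\gamma=K^{-2}$. In $\mathbb R^T\times\mathbb R^{2K}\times\mathbb R$, define the atoms

$$d_t=\Big(\mathbf e_t,\ \frac{\mu(a_t-a_{t+1})}{w_t},\ 0\Big),\qquad d'_j=\Big(\sum_{t\le T}\frac{\mathbf e_t}{w_t},\ \gamma b_j,\ -\mu\gamma\big(K+\tfrac12\big)\Big).$$

Their norms lie in $[1,2]$. Atoms may be repeated so that there are at least as many columns as rows. Define also

$$r_t=\Big(\sum_{t\le u\le T}w_u\mathbf e_u,\ \mu a_t,\ 1\Big),\qquad y=r_1 .$$

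Direct computation gives $r_t-r_{t+1}=w_td_t$ and

$$\big|d_u^\top r_t-w_u\mathbb 1_{u\ge t}\big|\le K^{-9},\qquad d_j'^\top r_t=w_t+K^{-7}\big(a_t^\top b_j-K-\tfrac12\big).\tag{8}$$

Suppose that $d_1,\dots,d_{t-1}$ have been selected, in this order. We check that the residual is within $K^{-8}$ of $r_t$.

- For OMP, the difference is the projection of $r_t$ onto the span of those atoms. Their matrix has smallest singular value at least one, so (8) bounds the projection by $\sqrt T K^{-9}$.
- For MP, step $u$ applies an orthogonal projection that maps $r_u$ and $r_{u+1}$ to the same point, and moves $r_{u+1}$ by at most $K^{-9}$. The errors add up to at most $TK^{-9}$.

Since $\|y\|\le K^2$, the allowed perturbation of $y$ moves the residual by at most another $K^{-8}$. Every correlation is therefore within $5K^{-8}$ of its nominal value in (8). The nominal value of each $d'_j$ is positive and differs from $w_t$ by at least $K^{-7}/2>10K^{-8}$.

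Step $t$ thus selects some $d'_j$ if vertex $t$ belongs to a triangle, and selects $d_t$ otherwise. By induction, some $d'_j$ is selected within $T$ steps exactly when one of the $T$ vertices belongs to a triangle. ∎
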